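# The Planning Spectrum under Partial Observability: One Quantifier Is Harder than All the Others

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nondeterministic planning domain, an LTL goal can be achieved to different degrees. Pistore and Vardi describe these degrees by eight path quantifiers, ranging from $\mathcal A$ (all executions) to $\mathcal E$ (some execution). When the plan observes the whole state, planning takes at most doubly exponential time for each of them.

We ask which quantifiers keep this bound when part of the state is hidden, and show that exactly one does not. On finite partially observable domains, planning is 3EXPTIME-complete for $\mathcal{AE}$, which requires every finite execution to have a successful extension. It is PSPACE-complete for $\mathcal E$ and 2EXPTIME-complete for the other six quantifiers, including the two neighbours of $\mathcal{AE}$ in the spectrum. For plans that observe nothing, $\mathcal{AE}$ is 2EXPSPACE-complete and the same six are EXPSPACE-complete.

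As a consequence, it is 2EXPTIME-complete to decide whether a partially observable Markov decision process has a finite-memory controller that satisfies an LTL formula with probability one, or with positive probability. The standard method for these problems takes triply exponential time.

## 1. Introduction

A plan for a nondeterministic domain has many executions, so a goal must say which of them have to succeed. Pistore and Vardi (2007) express this by formulas $\alpha.\varphi$, where $\varphi$ is a formula of Linear Temporal Logic (LTL) and $\alpha$ is a word over $\{\mathcal A,\mathcal E\}$. The word gives the order in which a hostile and a friendly player extend the execution. They prove that every such *path quantifier* is equivalent to one of eight, ordered by strength as follows:

$$
\begin{array}{ccccccccc}
\mathcal A&\to&\mathcal{AEA}&\to&(\mathcal{AE})^\omega&\to&\mathcal{AE}\\
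&&\downarrow&&\downarrow&&\downarrow\\
&&\mathcal{EA}&\to&(\mathcal{EA})^\omega&\to&\mathcal{EAE}&\to&\mathcal E
\end{array}\tag{1}
$$

They also give one doubly exponential planning algorithm for all eight. Their plans see the whole state, and they leave partial observability for future work.

A plan that does not see the state cannot know how much of its goal remains to be achieved. The remainder is described by a state of a deterministic automaton for $\varphi$, and there are doubly exponentially many such states. Keeping track of the *set* of possible remainders costs a third exponential. For $\mathcal A$ this cost is known to be avoidable (Kupferman & Vardi, 2000), and for $\mathcal E$ observations play no role. For which of the intermediate quantifiers must it be paid?

We show that it must be paid for $\mathcal{AE}$ and for no other. On finite domains, plan existence is complete for the following classes.

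| | $\mathcal E$ | $\mathcal A$, $\mathcal{EA}$, $\mathcal{AEA}$, $\mathcal{EAE}$, $(\mathcal{AE})^\omega$, $(\mathcal{EA})^\omega$ | $\mathcal{AE}$ |
|---|---|---|---|
| partial observation | PSPACE | 2EXPTIME | 3EXPTIME |
| no observation | PSPACE | EXPSPACE | 2EXPSPACE |

The main contributions are the lower bounds for $\mathcal{AE}$ and the upper bounds for the quantifiers of length three and infinity. Difficulty follows neither the strength of a quantifier nor its length: adding a turn at either end of $\mathcal{AE}$, to obtain $\mathcal{AEA}$ or $\mathcal{EAE}$, saves an exponential. Moreover, $\mathcal{AE}$, $\mathcal{AEA}$ and $(\mathcal{AE})^\omega$ all express strong cyclic planning when the goal is reachability. So the most literal generalization of strong cyclic planning to LTL is the only expensive one of the three.

The savings have two sources. The quantifiers $\mathcal{AEA}$ and $(\mathcal{AE})^\omega$ distribute over conjunction, so the obligations left by indistinguishable histories can be merged. We turn this into a certificate defined directly on a *nondeterministic* automaton for $\neg\varphi$. The quantifier $\mathcal{EAE}$ does not distribute over conjunction. For it we use the fact that LTL formulas can be evaluated deterministically from right to left.

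The result for the infinite quantifiers also applies to partially observable Markov decision processes (POMDPs). For LTL goals, the existence of an almost surely successful finite-memory controller is usually decided by running an exponential algorithm on a doubly exponential product (Chatterjee, Chmelík, & Tracol, 2013; Chatterjee, Chmelík, Gupta, & Kanodia, 2015). We remove one exponential, which is optimal.

Section 2 collects the tools we need, and Section 3 defines the planning problem. Section 4 develops the certificates. Section 5 derives the algorithms and proves the lower bounds. Section 6 treats recurrence goals and POMDPs, and Section 7 discusses related work.

## 2. Preliminaries

### 2.1 Automata Theory

We use Büchi and parity automata on infinite words and trees. The *size* of a nondeterministic automaton counts its states and transitions, and its *index* is its number of priorities.

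**Theorem 1.**

1. *A nondeterministic Büchi word automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and index $O(k)$* (Safra, 1988; Piterman, 2007).
2. *An alternating Büchi tree automaton with $k$ states has an equivalent nondeterministic Büchi tree automaton with $2^{O(k)}$ states* (Miyano & Hayashi, 1984; Muller & Schupp, 1995).
3. *Emptiness of a nondeterministic parity tree automaton of size $k$ and index $i$ is decidable in time $k^{O(i)}$. A nonempty automaton accepts a tree generated by a finite-state machine with at most $k$ states* (Emerson & Jutla, 1991).

The constructions in items 1 and 2 can be carried out on the fly, in space polynomial in $k$.

### 2.2 Temporal Logic

LTL formulas are built from propositions with Boolean connectives, $\mathrm X$ and $\mathrm U$. The operators $\mathrm F$ and $\mathrm G$ are the usual abbreviations. Formulas are interpreted on infinite words over $\Sigma=2^{\mathit{Prop}}$.

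**Theorem 2** (Vardi & Wolper, 1994). *The models of an LTL formula with $k$ distinct subformulas are accepted by a nondeterministic Büchi automaton with $2^{O(k)}$ states.*

Fix a formula $\varphi$. A *type* is a set of subformulas of $\varphi$, and $\Theta$ is the set of types. The type of an infinite word is the set of subformulas that it satisfies. The type of $\sigma w$ is determined by the letter $\sigma$ and the type $\tau$ of $w$, by induction on subformulas and the law $\psi\,\mathrm U\,\chi\equiv\chi\vee(\psi\wedge\mathrm X(\psi\,\mathrm U\,\chi))$. We denote it by $\sigma\cdot\tau$, and extend this notation from letters to finite words. By Theorem 2, the words of a given type are accepted by a Büchi automaton with $2^{O(|\varphi|)}$ states.

### 2.3 Paths and Category

Consider a graph in which each node has finitely many successors, and at least one. Let $\Omega(u)$ be the set of infinite paths from $u$. If a finite path $x$ ends where a path $y$ begins, then $xy$ is their concatenation. We write $xY=\{xy:y\in Y\}$.

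The *cone* of $x$ is the set of its infinite extensions, and unions of cones are *open*. A set $Y$ is *dense in the cone of $x$* if every finite extension of $x$ is a prefix of a member of $Y$. It is *nowhere dense* if it is dense in no cone. It is *meagre* if it is a countable union of nowhere dense sets.

We use the following standard facts:

- A finite union of nowhere dense sets is nowhere dense.
- The complement of a dense open set is nowhere dense.
- A set $Y$ is nowhere dense, or meagre, if and only if $xY$ is.
- No cone is meagre (Baire's theorem).

## 3. Planning Domains and Plans

**Definition 1 (planning domain).** A *domain* is a tuple $D=\langle S,s_0,\mathit{Act},R,\lambda,O,\mathit{obs}\rangle$, where:

- $S$, $\mathit{Act}$ and $O$ are finite sets of states, actions and observations;
- $s_0\in S$ is the initial state;
- $R(s,a)\subseteq S$ is the nonempty set of outcomes of action $a$ in state $s$;
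- $\lambda:S\to\Sigma$ and $\mathit{obs}:S\to O$ give the label and the observation of a state.

The domain is *blind* if $|O|=1$. A *path of $D$* is a sequence of states in which each state is an outcome of some action in the previous one.

Domains are given explicitly, and we write $|D|$ for their size. As is usual for POMDPs, all actions are always applicable.

Preconditions can be compiled away. One adds to the state the set of states consistent with the observations, solves on these sets the safety game of always playing applicable actions, and lets each losing action behave like a winning one. This may enlarge $D$ exponentially but leaves the goal unchanged, so our results for a fixed domain also hold with preconditions.

**Definition 2 (plan).** A *plan* is a function $\pi:O^*\to\mathit{Act}$, viewed also as an $\mathit{Act}$-labelled tree with directions $O$. It has *memory $k$* if it is computed by a Moore machine with $k$ states.

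**Definition 3 (executions).** A *situation* is a pair $(h,s)\in O^*\times S$. Under plan $\pi$, its successors are the situations $(h\cdot\mathit{obs}(s'),s')$ with $s'\in R(s,\pi(h))$. An *execution* is a path from $(\epsilon,s_0)$.

The *trace* $\lambda(x)$ of a path $x$ is its sequence of labels. For a finite path we omit the last label, so that $\lambda(xy)=\lambda(x)\lambda(y)$.

**Definition 4 (planning problem).** Let $L\subseteq\Sigma^\omega$. Let $W$ be the set of infinite executions of $\pi$ with trace in $L$, and let $V$ be the set of the other infinite executions. The plan $\pi$ *solves* $\alpha.L$ under the following conditions.

| $\alpha$ | condition | $\alpha$ | condition |
|---|---|---|---|
| $\mathcal A$ | $V$ is empty | $\mathcal E$ | $W$ is nonempty |
| $\mathcal{AEA}$ | $V$ is nowhere dense | $\mathcal{EA}$ | $W$ contains a cone |
| $(\mathcal{AE})^\omega$ | $V$ is meagre | $(\mathcal{EA})^\omega$ | $V$ meets some cone in a meagre set |
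| $\mathcal{AE}$ | $W$ is dense | $\mathcal{EAE}$ | $W$ is dense in some cone |

We write $\alpha.\varphi$ when $L$ is the set of models of $\varphi$. The *$\alpha$-planning problem* asks, given $D$ and $\varphi$, whether some plan solves $\alpha.\varphi$.

For the finite quantifiers, these conditions restate the definitions of Pistore and Vardi. For the infinite ones, the agreement with their games is the Banach–Mazur theorem (see Berwanger, Grädel, & Kreutzer, 2003).

**Example 1.** Consider a blind domain with one action. Its states are the valuations of two propositions $b$ and $t$, and any state can follow any other. The unique plan solves $\mathcal{AE}.\,\mathrm X(b\leftrightarrow\mathrm{FG}\,t)$.

Two executions that differ on $b$ after one step can later reach the same state. Their remaining obligations are then $\mathrm{FG}\,t$ and $\neg\mathrm{FG}\,t$. The plan meets each in the sense of $\mathcal{AE}$, although their conjunction is unsatisfiable. So under $\mathcal{AE}$ the obligations of indistinguishable executions cannot be merged. Under $\mathcal A$, $\mathcal{AEA}$ and $(\mathcal{AE})^\omega$ they can, since empty, nowhere dense and meagre sets are each closed under finite unions.

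A leading $\mathcal E$ can be removed by searching the domain. For a finite word $w$, let $w^{-1}L=\{w':ww'\in L\}$.

**Lemma 3.** *Let $\alpha\in\{\mathcal A,\mathcal{AE},(\mathcal{AE})^\omega\}$. Some plan solves $\mathcal E\alpha.L$ if and only if there is a path $x$ of $D$, from $s_0$ to a state $s$, such that some plan $\pi'$ solves $\alpha.(\lambda(x)^{-1}L)$ from $s$. If $\pi'$ has memory $k$, then memory $|x|+k$ suffices.*

**Proof.** Let $\pi$ solve $\mathcal E\alpha.L$, as witnessed by the cone of an execution that ends in $(h,s)$. Take its sequence of states for $x$, and let $\pi'(h')=\pi(hh')$. Conversely, given $x$ and $\pi'$, play the actions of $x$ regardless of the observations, and then start $\pi'$. The cone of $x$ is the required witness. ∎

## 4. Certificates for Path Quantifiers

We now characterize solutions by annotations of the plan. An annotation may depend on the observations $h$ and on the current state $s$, but not on the hidden history that led there.

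### 4.1 Thin Markings

Fix a plan $\pi$ and a nondeterministic Büchi automaton $N=\langle Q,Q_0,\delta,F\rangle$ for the *complement* of $L$.

**Definition 5 (run graph).** A *vertex* is a pair $(u,q)$ of a situation and a state of $N$. It is *accepting* if $q\in F$. There is an edge from $(u,q)$ to $(u',q')$ if $u'$ is a successor of $u$ and $q'\in\delta(q,\lambda(u))$. A path of vertices is a *lift* of the path of situations obtained by erasing the states of $N$. An *accepting run* is an infinite path that starts in a vertex $((\epsilon,s_0),q)$ with $q\in Q_0$ and contains infinitely many accepting vertices.

Thus $V$ is the set of executions that lift to accepting runs. For a vertex $v=(u,q)$ and a set $H$ of vertices, we define two subsets of $\Omega(u)$:

- $\mathit{Lift}_H(v)$ consists of the paths with a lift that starts in $v$ and is contained in $H$;
- $\mathit{Acc}(v)$ consists of the paths with a lift that starts in $v$ and has infinitely many accepting vertices.

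**Definition 6 (thin marking).** A *marking* is a set $K$ of vertices. It is *thin* if from every situation there is a finite path that has no lift contained in $K$.

Thinness asks for a single path that works for all states of $N$. This is where obligations are merged.

**Lemma 4.** *If $K$ is thin, then every set $\mathit{Lift}_K(v)$ is nowhere dense. If every set $\mathit{Lift}_K(v)$ is meagre, then $K$ is thin.*

**Proof.** If $K$ is thin, every finite path can be continued by a path with no lift in $K$. This gives the first claim.

For the second, fix a situation $u$. By Baire's theorem, the meagre sets $\mathit{Lift}_K(u,q)$, $q\in Q$, do not cover $\Omega(u)$. So some infinite path from $u$ has no lift in $K$. By König's lemma, one of its finite prefixes has none. ∎

The next lemma is the main step for the infinite quantifiers.

**Lemma 5.** *Let $H$ be a nonempty set of vertices such that, for every $v\in H$:*

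*(i) $\mathit{Lift}_H(v)$ is dense in some cone;*

*(ii) some path in $H$, possibly of length zero, leads from $v$ to an accepting vertex.*

*Then $\mathit{Acc}(v)$ is not meagre for some $v\in H$.*

**Proof.** Let $v\in H$, and let $y$ be a finite path from its situation. Write $H(v,y)$ for the set of last vertices of the lifts of $y$ that start in $v$ and stay in $H$. This set has at most $|Q|$ elements.

Call $(v,y)$ *full* if $H(v,z)\neq\emptyset$ for all finite extensions $z$ of $y$. Its *width* is the maximum of $|H(v,z)|$ over these $z$. By (i), every $v\in H$ belongs to a full pair. Fix a full pair $(v,y)$ of least width $k$.

Call a pair of finite paths $(z,zz')$ a *funnel* if there is an accepting vertex $f\in H(v,z)$ such that
$$H(v,zz')=H(f,z').$$
We claim that every finite extension of $y$ is a prefix of the first path of a funnel.

By fullness, the given extension has a lift in $H$ from $v$. By (ii), we can extend it further to a path $z$ such that $H(v,z)$ contains an accepting vertex $f$. Now $f$ belongs to a full pair, whose width is at least $k$. Hence $|H(f,z')|\ge k$ for some $z'$. But $H(f,z')\subseteq H(v,zz')$ and $|H(v,zz')|\le k$, so the two sets are equal. This proves the claim.

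Let $U_j$ be the union of the cones of $zz'$ over all funnels $(z,zz')$ with $|z|\ge j$. By the claim, each $U_j$ is open and dense in the cone of $y$. Therefore $\bigcap_jU_j$ is not meagre. It remains to show that it is contained in $\mathit{Acc}(v)$.

Let $p\in\bigcap_jU_j$. Choose funnels $(z_i,z_iz_i')$ along $p$, with accepting vertices $f_i$, so that $z_{i+1}$ properly extends $z_iz_i'$. A lift in $H$ from $v$ to $f_{i+1}$ passes through $H(v,z_iz_i')=H(f_i,z_i')$. So the segment of $p$ between the ends of $z_i$ and $z_{i+1}$ has a lift from $f_i$ to $f_{i+1}$. Joining these lifts gives a lift of $p$ from $v$ through $f_1,f_2,\dots$. ∎

**Theorem 6.**

1. *The plan $\pi$ solves $\mathcal{AEA}.L$ if and only if some thin marking contains all vertices of every accepting run.*
2. *The plan $\pi$ solves $(\mathcal{AE})^\omega.L$ if and only if some thin marking contains all but finitely many vertices of every accepting run.*

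**Proof.** 1. Given such a marking $K$, the set $V$ is covered by finitely many sets $\mathit{Lift}_K(v)$. It is nowhere dense by Lemma 4.

Conversely, let $V$ be nowhere dense, and let $K$ consist of the vertices of the accepting runs. Let $v\in K$ be reached by a run along the execution $x$. Every finite path in $K$ from $v$ can be continued through infinitely many accepting vertices. So if $\mathit{Lift}_K(v)$ were dense in the cone of $y$, then $V$ would be dense in the cone of $xy$. Hence all sets $\mathit{Lift}_K(v)$ are nowhere dense, and $K$ is thin by Lemma 4.

2. Given such a marking $K$, the set $V$ is covered by countably many sets $x\,\mathit{Lift}_K(v)$. It is meagre by Lemma 4.

Conversely, let $V$ be meagre, and let $H_0$ be the set of vertices reachable from the initial ones. For each $v\in H_0$ the set $\mathit{Acc}(v)$ is meagre, because $x\,\mathit{Acc}(v)\subseteq V$ for some $x$.

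We partition $H_0$ into *layers* $X_\gamma$, indexed by ordinals. Suppose that $H_\gamma=H_0\setminus\bigcup_{\gamma'<\gamma}X_{\gamma'}$ is nonempty. By Lemma 5, some $v\in H_\gamma$ violates (i) or (ii) with respect to $H_\gamma$. Let $X_\gamma$ consist of $v$ and all vertices reachable from it inside $H_\gamma$. Since the layers are nonempty, they eventually exhaust $H_0$. They have two properties.

- *Every infinite path in $H_0$ eventually stays in one layer.* An edge from $X_\gamma$ that ends in $H_\gamma$ ends in $X_\gamma$. So the index of the layer never increases along a path.
- *If $X_\gamma$ contains an accepting vertex, then $\mathit{Lift}_{X_\gamma}(v')$ is nowhere dense for all $v'\in X_\gamma$.* In this case the vertex $v$ that generates the layer satisfies (ii), so it violates (i). Moreover, $y\,\mathit{Lift}_{X_\gamma}(v')\subseteq\mathit{Lift}_{H_\gamma}(v)$ for some $y$.

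Let $K$ be the union of the layers that contain an accepting vertex. By the first property, every accepting run eventually stays in $K$. By the same property, each set $\mathit{Lift}_K(v)$ is covered by countably many sets $y\,\mathit{Lift}_{X_\gamma}(v')$ with $v'\in X_\gamma\subseteq K$. By the second property it is meagre, so $K$ is thin by Lemma 4. ∎

### 4.2 Selections of Types

For $\mathcal{EAE}.\varphi$ we certify that *some* solution exists, without trying to recognize every solution. Given a plan, let $\mathit{Real}(u)$ be the set of types of the traces of the paths in $\Omega(u)$.

**Definition 7 (selection).** A pair $(s,\tau)\in S\times\Theta$ is *useful* if $\varphi\in\lambda(x)\cdot\tau$ for some path $x$ of $D$ from $s_0$ to $s$.

A *selection* for a plan $\pi$ and a state $s$ assigns a set $C(u)$ of types to each situation $u$ reachable from $(\epsilon,s)$, so that:

- (S1) $\emptyset\neq C(u)\subseteq\mathit{Real}(u)$;
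- (S2) if $u'$ is a successor of $u$ and $\tau\in C(u')$, then $\lambda(u)\cdot\tau\in C(u)$;
- (S3) $(s,\tau)$ is useful for every $\tau\in C(\epsilon,s)$.

Different types in (S3) may owe their usefulness to different paths $x$.

**Theorem 7.** *If some plan and state have a selection, then some plan solves $\mathcal{EAE}.\varphi$. If a finite-memory plan solves $\mathcal{EAE}.\varphi$, then some plan and state have a selection.*

**Proof.** Let $C$ be a selection for $\pi$ and $s$. By (S1), a finite path from $(\epsilon,s)$ to $u$ can be continued by an infinite path whose type is in $C(u)$. By (S2), the type of the whole path is in $C(\epsilon,s)$. So the paths with types in $C(\epsilon,s)$ are dense.

There are finitely many types, so for one $\tau\in C(\epsilon,s)$ the paths of type $\tau$ are dense in some cone. Let $x$ witness that $(s,\tau)$ is useful. The plan that plays the actions of $x$ and then starts $\pi$ solves $\mathcal{EAE}.\varphi$.

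For the second claim, fix a finite-memory solution. Identifying situations with the same memory state and domain state gives a finite graph, and $\mathit{Real}$ is well defined on its nodes. Let $W$ be dense in the cone of the execution $x$. By extending $x$, we may assume that it ends in a node $g_0$ of a bottom strongly connected component $B$. We apply the word "useful" to nodes through their domain states.

For $g\in B$ and $\tau\in\mathit{Real}(g)$, call $(g,\tau)$ *robust* if $(g',\lambda(y)\cdot\tau)$ is useful for every path $y$ in $B$ from a node $g'$ to $g$. This includes the path of length zero. We claim that a robust pair exists.

Suppose not, and let $\mathit{Real}(g_0)=\{\tau_1,\dots,\tau_k\}$. Say that a path $y$ in $B$ from $g'$ to $g_0$ *spoils* $\tau_i$ if $(g',\lambda(y)\cdot\tau_i)$ is not useful. A path that spoils $\tau_i$ still does so when extended to the left, since a witness of usefulness for the longer path would give one for the shorter.

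Given any such $y$, the pair $(g',\lambda(y)\cdot\tau_i)$ is not robust, although its type is in $\mathit{Real}(g')$. So some left extension of $y$ spoils $\tau_i$. Treating $i=1,\dots,k$ in turn, we obtain a path $y$ that spoils every $\tau_i$. By one more left extension, we may assume that $y$ starts in $g_0$.

By density, some infinite execution $xyp$ satisfies $\varphi$. The type of $p$ is some $\tau_i$. Then $x$ witnesses that $(g_0,\lambda(y)\cdot\tau_i)$ is useful, which is a contradiction. This proves the claim.

Let $C(g)=\{\tau:(g,\tau)\text{ is robust}\}$. Condition (S2) holds in $B$ by the definition of robustness. One set $C(g)$ is nonempty and $B$ is strongly connected, so all are nonempty, which gives (S1). Robust pairs are useful, which gives (S3). Since no edge leaves $B$, this is a selection for the plan restarted in the memory state of $g_0$ and for the domain state of $g_0$. ∎

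## 5. Planning Algorithms and Their Complexity

Throughout this section, $n=|D|\cdot2^{|\varphi|}$. The word automata of Section 2.2 have $\mathrm{poly}(n)$ states.

### 5.1 Tree Automata for Plans

A *marked plan* $(\pi,K)$ is the tree whose label at $h$ consists of $\pi(h)$ and the set $K(h)=\{(s,q):((h,s),q)\in K\}$.

**Lemma 8.** *A nondeterministic Büchi tree automaton of size $2^{\mathrm{poly}(n)}$ accepts exactly the marked plans with a thin marking.*

**Proof.** A *token* is a pair $(s,P)$ with $s\in S$ and $P\subseteq Q$. A state of the automaton is a set of at most $|S|$ tokens. The empty set is the initial state and the only accepting state. At a node $h$ the automaton proceeds as follows.

1. If it has no token, it creates the tokens $(s,Q)$ for all $s\in S$.
2. For each token $(s,P)$ it computes $P'=\{q\in P:(s,q)\in K(h)\}$. If $P'$ is empty, it discards the token. Otherwise it guesses $s'\in R(s,\pi(h))$ and sends the token $(s',\delta(P',\lambda(s)))$ to the child $h\cdot\mathit{obs}(s')$.

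The state at a child is the set of tokens sent to it. Tokens are never duplicated, so there are at most $|S|$ of them. Each token follows a path of situations. It is discarded exactly when the path followed since its creation has no lift in $K$.

Suppose the automaton has an accepting run. Then every token is eventually discarded, since otherwise its branch would never see the empty state again. Given a situation, follow any path from it until reaching a situation $(h,s)$ such that the state at $h$ is empty. Then follow the token $(s,Q)$ created there until it is discarded. The resulting path has no lift in $K$, so $K$ is thin.

Conversely, let $K$ be thin. For a token $(s,P)$ at $h$, consider the shortest path from $(h,s)$ that has no lift in $K$ starting in $P$. If its length is zero, the token is discarded. Otherwise the token can be moved so that this length decreases. With these choices, every branch returns to the empty state infinitely often. ∎

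**Lemma 9.** *For $\alpha\in\{\mathcal A,\mathcal{AEA},(\mathcal{AE})^\omega\}$, a nondeterministic parity tree automaton of size $2^{\mathrm{poly}(n)}$ and index $\mathrm{poly}(n)$ accepts exactly the solutions of $\alpha.\varphi$.*

**Proof.** We define which accepting runs are *forbidden*:

- for $\mathcal A$, all of them;
- for $\mathcal{AEA}$, those with a vertex outside $K$;
- for $(\mathcal{AE})^\omega$, those with infinitely many vertices outside $K$.

A Büchi word automaton with $O(|S||Q|)$ states can read the labels and directions along a branch of a marked plan and guess a forbidden run on that branch. We determinize it, complement it, and run it along all branches.

We intersect the result with the automaton of Lemma 8. The product stores the least priority seen since the last visit to the empty state. It emits this priority at each such visit, and a large odd priority at all other times. Finally, we let the automaton guess $K(h)$ instead of reading it. Correctness follows from Theorem 6. For $\mathcal A$, the empty marking can always be used. ∎

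**Lemma 10.** *An alternating Büchi tree automaton with $2^{\mathrm{poly}(n)}$ states accepts exactly the solutions of $\mathcal{AE}.\varphi$.*

**Proof.** Take a Büchi automaton for $\varphi$ itself. Universal states $(s,P)$ follow all executions and maintain the set $P$ of automaton states reachable on the trace so far. These states are all accepting. Each of them also chooses some $q\in P$ and starts an existential copy $(s,q)$. This copy guesses a continuation of the execution together with an accepting run on it. ∎

**Lemma 11.** *For each $s\in S$, an alternating Büchi tree automaton with $\mathrm{poly}(n)$ states accepts exactly the plans annotated with a selection for $s$.*

**Proof.** The label at $h$ lists the sets $C(h,s')$ for $s'\in S$. The useful pairs are computed in advance by a search in $S\times\Theta$, and (S3) is checked at the root. Universal states from $S$ visit all situations $u$ reachable from $(\epsilon,s)$.

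For (S1), the automaton checks that $C(u)$ is nonempty. For each $\tau\in C(u)$ it starts a copy that guesses a path from $u$ and an accepting run of the word automaton for type $\tau$.

For (S2), it sends a copy to each successor $u'$ for each $\tau\notin C(u)$. The copy remembers $\tau$ and the two domain states, and checks that no $\tau'\in C(u')$ has $\lambda(u)\cdot\tau'=\tau$. ∎

### 5.2 The Planning Algorithm

**Theorem 12.** *Let $\alpha\notin\{\mathcal E,\mathcal{AE}\}$. The $\alpha$-planning problem is decidable in time $2^{\mathrm{poly}(n)}$, and in space $\mathrm{poly}(n)$ on blind domains. If a solution exists, there is one with memory $2^{\mathrm{poly}(n)}$. For $\mathcal{AE}$, these bounds hold with one more exponential.*

**Proof.** We first bound time and memory.

- **Cases $\mathcal A$, $\mathcal{AEA}$, $(\mathcal{AE})^\omega$ and $\mathcal{AE}$.** Apply Theorem 1 to the automata of Lemmas 9 and 10. The constructions work for any initial state of the domain and any set of initial states of the word automaton.

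- **Cases $\mathcal{EA}$ and $(\mathcal{EA})^\omega$.** Apply Lemma 3. The complement of $\lambda(x)^{-1}L$ is accepted by $N$ with initial set $P=\delta(Q_0,\lambda(x))$. There are at most $|S|2^{|Q|}$ pairs $(s,P)$. We find the reachable ones by a graph search and apply the first case to each. The same number bounds the length of $x$.

- **Case $\mathcal{EAE}$.** By Lemma 3 and the case $\mathcal{AE}$, a solvable problem has a finite-memory solution. By Theorem 7, the problem is therefore solvable if and only if one of the automata of Lemma 11 is nonempty. Theorem 1 decides this and provides a plan with a selection and with memory $2^{\mathrm{poly}(n)}$. The prefix $x$ added in the proof of Theorem 7 can be chosen of length at most $|S||\Theta|$.

On a blind domain all these automata are word automata. Their states and letters have descriptions of length $\mathrm{poly}(n)$, or $2^{\mathrm{poly}(n)}$ for $\mathcal{AE}$. We guess an accepting lasso on the fly, perform the graph searches in the same way, and apply Savitch's theorem. ∎

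### 5.3 Complexity

For the lower bounds, the plan must write out a computation of a Turing machine, giving each tape cell a *name*, which is a subset of $\{0,1\}^m$. The hostile player secretly marks two cells and claims that they have the same name but inconsistent contents. To refute a false claim, the friendly player exhibits a word $c\in\{0,1\}^m$ on which the names differ.

Under $\mathcal{AE}$, the friendly player can encode $c$ in the limit behaviour of the execution. An LTL formula can read it there from both marks. In this way a formula of size polynomial in $m$ controls $2^{2^m}$ cells.

**The machine.** Let $M$ be an alternating one-tape Turing machine that always halts and never leaves the left end of its tape. We assume that in each step the existential player chooses a bit $d$, the universal player then chooses a bit $e$, and these bits select the transition.

Let $\Delta$ be the set of cell contents, namely tape symbols and pairs of a state and a tape symbol. The new content of a cell is a function $f_{de}$ of the old contents of its left neighbour, itself and its right neighbour.

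**The domain.** The *separators* are the letter $\triangleright$ and the four letters $\#_{de}$. As an argument of $f_{de}$, a separator counts as a blank. Let $\Gamma$ consist of $\Delta$, the separators, and three further letters $\diamond,\mathtt0,\mathtt1$.

A state of $D_M$ is a pair $(\gamma,Z)$ with $\gamma\in\Gamma$ and $Z\subseteq\{p_1,p_2,r\}$. Its label is $\{\gamma\}\cup Z$ and its observation is $\gamma$. The initial state is $(\mathtt0,\emptyset)$. There are two kinds of actions:

- each letter $\gamma$ other than the $\#_{de}$ is an action, whose outcomes are all states $(\gamma,Z)$;
- the action $\mathit{ask}_d$ has as outcomes all states $(\#_{de},Z)$ with $e\in\{0,1\}$.

The *text* of an execution is its sequence of letters. The hidden propositions $p_1,p_2,r$ can be changed freely without affecting the actions of a plan.

**Correct texts.** Fix a nonempty input $w$ and a number $m$. Consider a text that starts with $\triangleright$ and has infinitely many separators. Cut it into *blocks* before each separator and each letter of $\Delta$. The first letter of a block is its *symbol*, and $t+1$ denotes the block after $t$.

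A block with symbol in $\Delta$ is a *cell*. Its *name* is the set of words $c\in\{\mathtt0,\mathtt1\}^m$ such that $\diamond c$ occurs in the block. A *row* consists of a separator block and the cells up to the next separator.

Two blocks *agree on $c$* if both are separator blocks, or if both are cells and $c$ belongs to both names or to neither. They *match* if they agree on every $c$.

**Definition 8 (correct text).** A text starting with $\triangleright$ is *correct* if it has infinitely many separators and satisfies the following conditions.

- (T1) Each row that starts with $\triangleright$ spells the initial configuration on $w$, followed by any number of blanks. Each row followed by $\triangleright$ contains an accepting state. No cell contains a rejecting state, and the head is never in the last cell of a row.
- (T2) If $t$ and $t'$ match, then $t+1$ and $t'+1$ match.
- (T3) Suppose that $t$ and $t'$ match, that $t+1$ is a cell, and that the row after that of $t$ starts with $\#_{de}$ and contains $t'$. Then the symbol of $t'+1$ is $f_{de}$ applied to the symbols of $t$, $t+1$ and $t+2$.

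**Lemma 13.**

1. *Suppose that $M$ accepts $w$ using fewer than $2^{2^m}$ cells. Then some plan starts with $\triangleright$, plays $\triangleright$ infinitely often on every execution, and produces a correct text from each $\triangleright$ on. If $M$ is deterministic, this plan needs no observations.*
2. *The first rows of a correct text spell a computation of $M$ on $w$ up to its halting configuration, with the choices recorded in the separators.*

**Proof.** 1. The plan follows a winning strategy of the existential player and starts again after each acceptance. Its rows have one cell more than $M$ uses. It gives distinct names to the columns and uses the same names in every row. Two blocks then match exactly when they are in the same column, and (T1)–(T3) follow.

2. Any two separator blocks match. By (T2) and induction, all rows have the same length and blocks in the same column match. The first row spells the initial configuration.

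Suppose that a row spells a nonhalting configuration of the computation. By (T1), the next row starts with some $\#_{de}$, and the head cannot leave the represented part of the tape in one step. By (T3), the next row spells the successor configuration for $d$ and $e$. ∎

**The formulas.** Let $\mathit{sep}$ hold at separators, and let $\mathit{blk}$ hold at the first position of each block. Define
$$
\mathit{nxt}\,\chi=\mathrm X(\neg\mathit{blk}\ \mathrm U\ (\mathit{blk}\wedge\chi)),\qquad
@_i\,\chi=\neg p_i\ \mathrm U\ (p_i\wedge\chi).
$$
These evaluate $\chi$ at the next block and at the first occurrence of $p_i$, respectively. Using $\mathit{nxt}$ to spell out the input, we can express (T1) by a formula $\mathit{loc}$ of size $O(|w|)$.

Let $\mathit{wrong}$ say that the first occurrences of $p_1$ and $p_2$ start blocks $t$ and $t'$ that satisfy the hypotheses of (T3), apart possibly from matching, and violate its conclusion. This is a first-order property that does not depend on $w$ or $m$. It is therefore expressed by a fixed LTL formula (Gabbay, Pnueli, Shelah, & Stavi, 1980).

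Let $\beta=(\beta_1,\dots,\beta_m)$ be formulas whose truth values do not depend on the position. On each execution, $\beta$ denotes a word of $m$ bits. A constant word $c$ is a special case. Define
$$
\begin{aligned}
\mathit{in}(\beta)&=\neg\mathit{sep}\wedge\mathrm X\Big(\neg\mathit{blk}\ \mathrm U\ \big(\diamond\wedge\textstyle\bigwedge_j\mathrm X^j((\beta_j\wedge\mathtt1)\vee(\neg\beta_j\wedge\mathtt0))\big)\Big),\\
\mathit{agree}(\beta)&=(@_1\mathit{sep}\leftrightarrow@_2\mathit{sep})\wedge(@_1\mathit{in}(\beta)\leftrightarrow@_2\mathit{in}(\beta)).
\end{aligned}
$$
At the start of a block, $\mathit{in}(\beta)$ says that the block is a cell whose name contains $\beta$. Let $\mathit{agree}^+(\beta)$ be $\mathit{agree}(\beta)$ with each $@_i$ replaced by $@_i\,\mathit{nxt}$. Finally, define
$$
\mathit{err}(\beta)=@_1\mathit{blk}\wedge@_2\mathit{blk}\wedge\mathit{agree}(\beta)\wedge\Big(\mathit{wrong}\vee\Big(\big(\textstyle\bigwedge_j(\beta_j\leftrightarrow\mathrm X^jr)\big)\to\neg\mathit{agree}^+(\beta)\Big)\Big).
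$$

**Lemma 14.** *Let $x$ be a finite execution after which the plan plays $\triangleright$, and let $i$ be the position of this $\triangleright$.*

1. *An infinite extension of $x$ whose text from $i$ is correct satisfies $\mathit{loc}\wedge\bigvee_c\neg\mathit{err}(c)$ at $i$.*
2. *Suppose that some infinite extension of $x$ has an incorrect text from $i$. Then $x$ has a finite extension $z$ such that no infinite extension of $z$ satisfies $\mathrm{GF}\triangleright\wedge\mathit{loc}\wedge\bigvee_c\neg\mathit{err}(c)$ at $i$.*

**Proof.** Consider an execution with infinitely many separators, and let $c^*$ list the values of $r$ at positions $i+1,\dots,i+m$. By construction, $\mathit{err}(c)$ holds at $i$ for *all* $c$ if and only if the following holds:

> $(*)$ The first occurrences of $p_1$ and $p_2$ from $i$ on start matching blocks $t$ and $t'$. Moreover, either $t,t'$ violate (T3), or $t+1$ and $t'+1$ disagree on $c^*$.

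A correct text excludes $(*)$, which proves item 1.

For item 2, fix the incorrect text. If it has finitely many separators, let $z$ follow it beyond the last one. The plan never asks again, so all extensions of $z$ have this same text and violate $\mathrm{GF}\triangleright$.

Otherwise the text violates one of (T1)–(T3), and the violation involves finitely many blocks. Let $z$ follow the text beyond these blocks and beyond position $i+m$. For a violation of (T2) or (T3), choose the hidden propositions in $z$ so that $(*)$ holds. Every extension of $z$ with infinitely many separators then violates $\mathit{loc}$ or satisfies $(*)$. ∎

We can now prove the main result.

**Theorem 15.**

1. *The $\mathcal{AE}$-planning problem is 3EXPTIME-complete, and 2EXPSPACE-complete on blind domains.*
2. *For $\alpha\in\{\mathcal A,\mathcal{EA},\mathcal{AEA},\mathcal{EAE},(\mathcal{AE})^\omega,(\mathcal{EA})^\omega\}$, the $\alpha$-planning problem is 2EXPTIME-complete, and EXPSPACE-complete on blind domains.*
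3. *The $\mathcal E$-planning problem is PSPACE-complete, also on blind domains.*

*Each lower bound in items 1 and 2 holds for a suitable fixed domain.*

**Proof.** A plan for $\mathcal E.\varphi$ exists if and only if some path of $D$ from $s_0$ satisfies $\varphi$, because the actions of such a path can be played blindly. So item 3 is LTL model checking (Sistla & Clarke, 1985). The other upper bounds are in Theorem 12.

For the lower bounds, recall that alternating exponential space is 2EXPTIME and alternating doubly exponential space is 3EXPTIME (Chandra, Kozen, & Stockmeyer, 1981).

We use the following observation twice. Suppose that $M$ rejects $w$ and that a plan is about to play $\triangleright$. Answer its subsequent $\mathit{ask}$ actions according to a winning strategy of the universal player. The resulting text is incorrect, since otherwise it would contain a rejecting state by Lemma 13(2). Hence Lemma 14(2) applies.

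**Item 1.** Fix $M$ deciding a 3EXPTIME-complete language. Choose $m$, polynomial in $|w|$, so that $M$ uses fewer than $2^{2^m}$ cells. Let
$$
\beta_j=\mathrm{GF}(r\wedge\mathrm X^jr),\qquad
\varphi_w=\mathrm X\big(\triangleright\wedge\mathrm{GF}\triangleright\wedge\mathit{loc}\wedge\neg\mathit{err}(\beta)\big).
$$
This formula has size $O(|w|+m^2)$.

Suppose that $M$ accepts $w$, and take the plan of Lemma 13(1). Extend a given finite execution in any way to an infinite one. By Lemma 14(1), $\mathit{loc}$ holds at position 1 and $\mathit{err}(c)$ fails there for some $c$.

Now change $r$ beyond the given execution and beyond position $m+1$. For each $j$ with $c_j=\mathtt1$, place infinitely many pairs of occurrences of $r$ at distance $j$. Keep different pairs more than $m$ positions apart, and make $r$ false elsewhere. Then $\beta$ denotes $c$, while the text and the value of $\mathit{err}(c)$ are unchanged. The new execution satisfies $\varphi_w$, so the plan solves $\mathcal{AE}.\varphi_w$.

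Suppose that $M$ rejects $w$. A plan that does not start with $\triangleright$ has no successful execution. For any other plan, take $z$ from Lemma 14(2). No extension of $z$ satisfies $\varphi_w$, whichever word $\beta$ denotes. So no plan solves $\mathcal{AE}.\varphi_w$.

**Item 2.** Fix $M$ deciding a 2EXPTIME-complete language in exponential space. We can now take $m=O(\log|w|)$, so the formula
$$
\psi_w=\mathrm{GF}\triangleright\wedge\mathrm G\Big(\triangleright\to\big(\mathit{loc}\wedge\textstyle\bigvee_c\neg\mathit{err}(c)\big)\Big)
$$
has polynomial size. If $M$ accepts $w$, the plan of Lemma 13(1) solves $\mathcal A.\psi_w$, by Lemma 14(1).

If $M$ rejects $w$, consider any plan and any finite execution. Either the plan plays $\triangleright$ after no extension of it, or Lemma 14(2) applies to some extension. In both cases it has a finite extension whose cone contains no model of $\psi_w$. So no plan solves $\mathcal{EAE}.\psi_w$. By (1), the reduction is correct for all six quantifiers.

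**Blind domains.** Use deterministic machines for 2EXPSPACE and EXPSPACE, and make the observation function of $D_M$ constant. The plan for positive instances needs no observations, and negative instances still have no solution. ∎

The same gap appears in the size of plans.

**Proposition 16.** *There are a fixed domain and formulas $\varphi_\ell$ of size $O(\ell^2)$ such that $\mathcal{AE}.\varphi_\ell$ has a solution, but none with memory below $2^{2^{2^\ell}}$.*

**Proof.** Let $M$ be a deterministic machine that, on an input $w$ of length $\ell$, runs through all values of a $2^{2^\ell}$-bit counter and then accepts. Take the formula $\varphi_w$ above, with $m=O(\ell)$. It has a solution.

Given a solution with memory $k$, answer every $\mathit{ask}$ with $e=0$. The memory state then determines the rest of the text, so the text has at most $k$ distinct suffixes after the initial position. By Lemma 14(2) the text is correct. By Lemma 13(2) it contains at least $2^{2^{2^\ell}}$ distinct rows, and these start distinct suffixes. ∎

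## 6. Two Specific Cases: Recurrence Goals and Probabilistic Domains

### 6.1 Recurrence Goals

A formula is a *recurrence* formula if its set of models is a countable intersection of open sets (Manna & Pnueli, 1990). This class contains all safety and co-safety formulas, as well as response formulas such as $\mathrm G(p\to\mathrm Fq)$. For these goals the extra exponential disappears.

**Proposition 17.** *For recurrence formulas, the $\mathcal{AE}$-planning problem is in 2EXPTIME, and in EXPSPACE on blind domains.*

**Proof.** If $W$ is dense and is a countable intersection of open sets, then its complement is meagre. So $\mathcal{AE}.\varphi$ and $(\mathcal{AE})^\omega.\varphi$ have the same solutions, and Theorem 12 applies. ∎

### 6.2 Probabilistic Domains

A POMDP is a domain together with a probability distribution of full support on each set $R(s,a)$. We use a theorem of Varacca and Völzer (2006): in a finite Markov chain, an $\omega$-regular set of paths has probability zero if and only if it is meagre.

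**Theorem 18.** *Given a POMDP and an LTL formula $\varphi$, it is 2EXPTIME-complete to decide whether some finite-memory plan satisfies $\varphi$ with probability one. The same holds for positive probability. In both cases doubly exponential memory suffices, and allowing randomized finite-memory controllers does not change the answer.*

**Proof.** A finite-memory plan induces a finite Markov chain. So it satisfies $\varphi$ with probability one if and only if it solves $(\mathcal{AE})^\omega.\varphi$. It satisfies $\varphi$ with positive probability if and only if $W$ is not meagre. Since $W$ is Borel, it has the Baire property, and this condition is equivalent to solving $(\mathcal{EA})^\omega.\varphi$. The bounds now follow from Theorems 12 and 15.

A randomized finite-memory controller can be viewed as a deterministic one that reads an independent roll of a finite die at each step. Consider the finite Markov chain formed by this controller, the POMDP and a deterministic parity automaton for $\varphi$.

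There is a finite sequence of rolls under which every node has a path that visits all nodes of some bottom component. To build it, treat the starting nodes in turn: follow any path compatible with the rolls chosen so far, and append the rolls needed to complete it.

Repeating this sequence forever gives a deterministic finite-memory plan. Under this plan, the nodes visited infinitely often almost surely form a reachable bottom component of the chain. So probability one is preserved. To preserve positive probability, begin with rolls that can lead into an accepting bottom component. ∎

The restriction to finite memory is necessary, since both problems are undecidable for unrestricted plans (Baier, Größer, & Bertrand, 2012).

## 7. Related Works and Concluding Remarks

We have determined the complexity of LTL planning for all eight path quantifiers, with partial observation and with none. The quantifier $\mathcal{AE}$ is exponentially harder than the others. By the time and space hierarchy theorems, this separation needs no unproved assumption.

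The quantifiers are due to Pistore and Vardi (2007), who also use the technique of guessing a marking with a tree automaton. Their markings live on the execution tree, whereas ours must live on the tree of observations. Berwanger et al. (2003) study the same path games and translate them into CTL\*. Together with synthesis under incomplete information (Kupferman & Vardi, 2000), this gives decidability, but not our bounds. De Giacomo and Vardi (1999) treat planning with incomplete information when all executions must satisfy the goal.

It was already known that density is expensive to *verify*. Model checking $\mathcal{AE}.\varphi$ is EXPSPACE-complete (Kupferman & Vardi, 2006), and so is LTL liveness (see Diekert, Muscholl, & Walukiewicz, 2015). Under full observability this cost is absorbed by the cost of planning. Theorem 15 shows that with hidden states it is not.

The closest results on the infinite quantifiers concern parity conditions. Carayol and Serre (2020) prove decidability for games with imperfect information in which the losing plays must form a meagre set. Chatterjee et al. (2013) prove that qualitative finite-memory control of POMDPs is EXPTIME-complete. Applying these results to LTL requires determinizing first, which Theorem 6 avoids. We know of no earlier doubly exponential bound for the problems of Theorem 18.

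Several of our arguments adapt earlier ideas:

- Lemma 5 is a topological counterpart, for infinite graphs, of the subset analysis of Büchi automata on Markov chains by Courcoubetis and Yannakakis (1995). They also proved 2EXPTIME-hardness for fully observable Markov decision processes.
- The layers in Theorem 6 follow the ranks of Kupferman and Vardi (2001), with nowhere dense sets in place of finite ones.
- Lemma 8 uses the breakpoints of Miyano and Hayashi (1984).
- Right-to-left determinism of LTL was exploited for Markov chains by Couvreur, Saheb, and Sutre (2003). Spoiling types one at a time is the usual argument for synchronizing words.
- Our reductions build on the hidden checks of Reif (1984) and the addressed tape cells of Vardi and Stockmeyer (1985).

Two questions remain. First, Theorem 6 holds for every $\omega$-regular goal, but Theorem 7 relies on the types of LTL. We do not know whether $\mathcal{EAE}$-planning stays doubly exponential for goal languages with regular expressions. Second, Theorem 7 may replace one solution by another, so it does not cover conjunctions such as $(\mathcal{EAE}.\varphi)\wedge(\mathcal{EAE}.\psi)$. Their exact complexity under partial observability is left open.
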